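# THE STRONG CHIP FOR INFINITE CONVEX SYSTEMS: AN EXACT CRITERION FOR FINITE DIMENSIONAL INTERSECTIONS AND THE LIMITS OF BOREL CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the strong conical hull intersection property (strong CHIP) of an arbitrary system of closed convex sets whose intersection is finite dimensional. If one of the sets is finite dimensional, the condition says that intersection commutes with iterated tangent cones, and it determines exactly when the strong CHIP passes from the finite subsystems to the whole system. No continuity or interior-point assumption is made. We then show that a criterion of the customary kind does not exist. For finite or countable systems of at least two sets in a separable Banach space $X$ of dimension at least three, the strong CHIP is a complete coanalytic property, so it is not equivalent to any Borel or analytic condition. For a prescribed finite dimensional intersection $S$ with $\dim S<\dim X$, it is Borel exactly when $S$ has countably many extreme supporting half-spaces in its affine hull.

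**Key words.** system of closed convex sets, strong conical hull intersection property, lexicographic tangent cone, finite subsystem, complete coanalytic set

**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 52A05, 03E15

## 1. Introduction.

A system $\{C_i:i\in I\}$ of closed convex sets with intersection $S$ has the strong CHIP at $x\in S$ if every normal to $S$ at $x$ is a finite sum of normals to the sets $C_i$ at $x$. The property was introduced by Deutsch, Li, and Ward [8] for finite systems and extended to infinite systems by Li and Ng [12]. It is what makes a multiplier rule with finitely many multipliers valid in constrained best approximation and in semi-infinite programming.

Many sufficient conditions are known. They include interior-point conditions [13, 18], bounded linear regularity and its relatives [1, 2], and closedness of a sum of epigraphs of support functions [5, 14]. Bounded linear regularity is not necessary, and the tangent cone identity known as the CHIP is not sufficient [3]. The standard equivalent formulation adds to the CHIP the requirement that the sum of the normal cones be weak* closed (cf. [2, 15]), which leaves the main difficulty in place. Formulas that need no qualification use approximate normals instead of exact ones; see [6] for recent results.

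For infinite systems, Li and Ng [13] asked when the following implication is valid for a system with a distinguished base-set $C$:

$$\{C,C_j:j\in J\}\text{ has the strong CHIP for all finite }J\subseteq I\ \Longrightarrow\ \{C,C_i:i\in I\}\text{ has the strong CHIP}.\tag{1.1}$$

Their answer, in the real case, is as follows.

**THEOREM LN** [13, Theorem 5.1]. *Let $I$ be a compact metric space. Then* (1.1) *holds under the following three hypotheses.*

(a) *$l:=\dim C$ is finite.*

(b) *The mapping $i\mapsto(\operatorname{aff}C)\cap C_i$ is Kuratowski continuous.*

(c) *Any $l$ or fewer of the sets $C_i$ have a common point in $C$ that is interior to each of them relative to $\operatorname{aff}C$.*

They showed by examples that none of the hypotheses can be omitted. This leaves two questions. What is the exact condition? And can it be put in the form of the familiar qualifications, which assert the existence of a point, a constant, or an error bound?

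We answer the first question when $S$ is finite dimensional. Form the tangent cone of $S$ at $x$, then the tangent cone of this cone at one of its points $d_1$, then the tangent cone of the result at a point $d_2$, and so on. Call $\sigma=(d_1,\dots,d_k)$ a *flag* and denote the last cone by $T_S^\sigma(x)$. If one of the sets $C_i$ is finite dimensional, then the strong CHIP at $x$ is equivalent to

$$T_S^\sigma(x)=\bigcap_{i\in I}T_{C_i}^\sigma(x)\quad\text{for every flag }\sigma.\tag{1.2}$$

If only $S$ is finite dimensional and $I$ is countable, one error bound has to be added (Corollary 3.1). Example 3.1 shows that the length of the flags cannot be reduced. For a finite dimensional base-set, Theorem 5.1 converts (1.2) into a necessary and sufficient condition for (1.1).

The answer to the second question is negative. The countable systems in a separable Banach space $X$ form a standard Borel space. A condition that asserts the existence of points, constants, or continuous functions satisfying countably many inequalities between distances defines an *analytic* subset of this space. The existence of a common ball and, in $\mathbb R^n$, bounded linear regularity are of this kind. For systems of at least two sets we prove the following.

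- If $\dim X\ge3$, the systems with the strong CHIP form a complete coanalytic set, which is therefore not analytic. This holds already for pairs of sets. For finite systems in the plane the set is Borel (Corollary 4.1).
- Fix a finite dimensional intersection $S$ with $\dim S<\dim X$. The set is then Borel if $S$ has countably many extreme supports, and complete coanalytic otherwise (Theorem 4.2).
- Closedness of the sum of two closed convex cones in $\mathbb R^n$ is a Borel property for $n\le3$ and a complete coanalytic one for $n\ge4$ (Corollary 4.2).
- If any one of the hypotheses of Theorem LN is removed, no analytic condition can replace it so as to characterize the validity of (1.1), even for sequences of half-spaces (Theorem 5.2).

Thus the quantifier over all flags in (1.2) cannot be traded for the existence of a certificate.

The iterated cones are the lexicographic tangent cones of Roshchina and Tunçel [19], who used them to obtain a necessary condition and a different sufficient condition for a cone to be facially dual complete. The descent through exposed faces in section 3 is the mechanism of facial reduction [4] and of lexicographic separation [16]. Pataki [17] characterized closedness of linear images for a large class of cones. The coding of trees by compact sets in sections 4 and 5 is classical and goes back to Hurewicz; see [11, section 27].

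## 2. Notations and preliminary results.

Throughout, $X$ is a real normed linear space and $\mathbf B^*$ is the closed unit ball of $X^*$. For a set $Z$ we write $d_Z$ for its distance function, $\operatorname{cone}Z$ for the convex cone that it generates (containing $0$), $Z^\ominus$ for its negative polar, and $Z^\perp$ for its annihilator. For a closed convex set $A$ and $x\in A$, let

$$T_A(x)=\overline{\operatorname{cone}(A-x)},\qquad N_A(x)=T_A(x)^\ominus.$$

The linear part of a continuous affine function $f$ is denoted by $\nabla f$.

A *system* is a family $\{C_i:i\in I\}$ of nonempty closed convex subsets of $X$. Unless stated otherwise, $S$ denotes its intersection. For a point $x$ common to all the sets, put

$$\Sigma(x)=\sum_{i\in I}N_{C_i}(x),$$

where only finite sums are allowed. Clearly $\Sigma(x)\subseteq N_S(x)$.

**DEFINITION 2.1.** *The system has the strong CHIP at $x\in S$ if $\Sigma(x)=N_S(x)$. It has the strong CHIP if $S\neq\emptyset$ and this equality holds at every $x\in S$.*

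**LEMMA 2.1.** *Let $x,x'\in S$ and $v\in\Sigma(x)$. If $\langle v,x'-x\rangle=0$, then $v\in\Sigma(x')$.*

*Proof.* Write $v=\sum v_i$ with $v_i\in N_{C_i}(x)$. The numbers $\langle v_i,x'-x\rangle$ are nonpositive and their sum is zero. Hence each is zero, and $v_i\in N_{C_i}(x')$. □

"Countable" includes "finite." A countable system is indexed by an initial segment of the positive integers, or by all of them, and we set

$$\rho_k(y)=k\sum_{j\in I,\ j\le k}d_{C_j}(y).\tag{2.1}$$

Note that $\rho_k+\rho_{k'}\le\rho_{k+k'}$.

**LEMMA 2.2.** *Let $I$ be countable and $x\in S$.*

(i) *$v\in\Sigma(x)$ if and only if there is $k$ such that $\langle v,y-x\rangle\le\rho_k(y)$ for all $y\in X$.*

(ii) *Let $E$ be a closed subspace of $X$. Then $E^\perp\subseteq\Sigma(x)$ if and only if $d_{x+E}\le\rho_k$ for some $k$.*

*Proof.* The inequality in (i) says that $v\in\partial\rho_k(x)$. Since $\partial d_{C_j}(x)=N_{C_j}(x)\cap\mathbf B^*$, assertion (i) follows from the sum rule for continuous convex functions.

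The inequality $d_{x+E}\le\rho_k$ is equivalent to $E^\perp\cap\mathbf B^*\subseteq\partial\rho_k(x)$, so it implies $E^\perp\subseteq\Sigma(x)$. Conversely, suppose that the Banach space $E^\perp$ is covered by the closed sets $\partial\rho_k(x)$. By the Baire theorem, some $\partial\rho_k(x)$ contains a ball $v_0+r(E^\perp\cap\mathbf B^*)$ with $v_0\in E^\perp$ and $r>0$. Choose $k'$ with $-v_0\in\partial\rho_{k'}(x)$ and an integer $q\ge1/r$. Then $E^\perp\cap\mathbf B^*\subseteq\partial\rho_{q(k+k')}(x)$. □

The next lemma is a standard consequence of the Slater condition (cf. [13, 15]).

**LEMMA 2.3.** *Let $\mathcal F$ be a norm compact set of continuous affine functions on $X$, all of them negative at some point $\bar x$. Let $G=\{y:f(y)\le0\text{ for all }f\in\mathcal F\}$ and $x\in G$. If the set $B=\{\nabla f:f\in\mathcal F,\ f(x)=0\}$ spans a finite dimensional space, then $N_G(x)=\operatorname{cone}B$.*

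*Proof.* The inclusion $\supseteq$ is clear. The set $B$ is compact, and its elements are negative at $\bar x-x$. Hence $\operatorname{cone}B$ is closed and, being finite dimensional, weak* closed.

Let $v\notin\operatorname{cone}B$. There is $d\in X$ with $\langle v,d\rangle>0\ge\langle b,d\rangle$ for all $b\in B$. Adding a small positive multiple of $\bar x-x$ to $d$, we may assume that $\langle b,d\rangle<0$ on $B$. The functions $f\in\mathcal F$ with $\langle\nabla f,d\rangle\ge0$ then form a compact set, and they are all negative at $x$. Therefore $x+td\in G$ for small $t>0$, and $v\notin N_G(x)$. □

Our examples with two sets come from the following construction.

**LEMMA 2.4.** *Let $E\ne X$ be a finite dimensional subspace, $P$ a continuous projection onto $E$, and $\tau\in E^\perp\setminus\{0\}$. Let $\mathcal F$ be a compact set of affine functions on $E$ that contains the zero function. Suppose that $S=\{y\in E:f(y)\le0\text{ for all }f\in\mathcal F\}$ is nonempty, and put*

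$$G=\{y\in X:f(Py)\le\tau(y)\text{ for all }f\in\mathcal F\}.$$

*Then $G\cap E=S$, and for each $x\in S$,*

$$N_G(x)+N_E(x)=\{v\in X^*:v|_E\in\Gamma(x)\},\qquad\Gamma(x):=\operatorname{cone}\{\nabla f:f\in\mathcal F,\ f(x)=0\}.\tag{2.2}$$

*Proof.* The first assertion is clear. Take $u\in\ker P$ with $\tau(u)=1$. The functions $f\circ P-\tau$ are at most $-1$ at $x+u$. By Lemma 2.3, $N_G(x)$ is generated by the functionals $\nabla f\circ P-\tau$ with $f(x)=0$. Adding $N_E(x)=E^\perp$ gives (2.2). □

## 3. Flags and the strong CHIP.

**DEFINITION 3.1.** *Let $A$ be a closed convex set and $x\in A$. The empty sequence is a flag of $A$ at $x$, and $T_A^\emptyset(x)=T_A(x)$. If $\sigma=(d_1,\dots,d_k)$ is a flag and $d\in T_A^\sigma(x)$, then $(\sigma,d)=(d_1,\dots,d_k,d)$ is a flag, of length $k+1$, and*

$$T_A^{(\sigma,d)}(x)=\overline{T_A^\sigma(x)+\mathbb Rd}.$$

The last cone is the tangent cone of $T_A^\sigma(x)$ at $d$. Write $\sigma^\perp=\{d_1,\dots,d_k\}^\perp$. By induction,

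$$T_A^\sigma(x)^\ominus=N_A(x)\cap\sigma^\perp.\tag{3.1}$$

Also by induction, a flag $\sigma$ of $S$ at $x$ is a flag of every $C_i$ at $x$, and $T_S^\sigma(x)\subseteq T_{C_i}^\sigma(x)$. We say that the system *passes* $\sigma$ if

$$T_S^\sigma(x)=\bigcap_{i\in I}T_{C_i}^\sigma(x).$$

Passing the empty flag is the CHIP at $x$.

**LEMMA 3.1.** *Let $\sigma$ be a flag of $S$ at $x$. Then*

$$\Sigma(x)\cap\sigma^\perp=\sum_{i\in I}\bigl(N_{C_i}(x)\cap\sigma^\perp\bigr).\tag{3.2}$$

*The system passes $\sigma$ if and only if $\Sigma(x)\cap\sigma^\perp$ is weak\* dense in $N_S(x)\cap\sigma^\perp$.*

*Proof.* Assume (3.2) for $\sigma$ and let $d\in T_S^\sigma(x)$. Suppose that $v=\sum v_i$ with $v_i\in N_{C_i}(x)\cap\sigma^\perp$ and $\langle v,d\rangle=0$. By (3.1), each $\langle v_i,d\rangle$ is nonpositive, so each is zero. This proves (3.2) for $(\sigma,d)$, and hence for all flags.

By (3.1) and (3.2), the polar of $\Sigma(x)\cap\sigma^\perp$ in $X$ is $\bigcap_iT_{C_i}^\sigma(x)$. The second assertion now follows from the bipolar theorem. □

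When $S$ is finite dimensional, we write $E=\operatorname{span}(S-S)$ and $m=\dim E$. All the cones $T_S^\sigma(x)$ lie in $E$. A *half-space of $E$* is a set $\{d\in E:\langle a,d\rangle\le0\}$ with $a\in E^*\setminus\{0\}$. The main result of this section is the following.

**THEOREM 3.1.** *Let $I$ be arbitrary, let $S$ be finite dimensional, and let $x\in S$. The following statements are equivalent.*

(i) *The system has the strong CHIP at $x$.*

(ii) *$E^\perp\subseteq\Sigma(x)$, and the system passes every flag of $S$ at $x$.*

(iii) *$E^\perp\subseteq\Sigma(x)$, and the system passes every flag $\sigma$ of $S$ at $x$ of length at most $m-1$ for which $T_S^\sigma(x)$ is a half-space of $E$.*

*Proof.* Since $E^\perp\subseteq N_S(x)$, Lemma 3.1 gives (i) $\Rightarrow$ (ii). The implication (ii) $\Rightarrow$ (iii) is trivial.

Assume (iii). Let $\widetilde N\subseteq E^*$ be the normal cone of $S-x$ at $0$, taken in $E$. Then $N_S(x)=\{v:v|_E\in\widetilde N\}$. The cone $\widetilde N$ is closed, and it is pointed because $S-x$ has interior points in $E$. It is therefore generated by its extreme rays. As $E^\perp\subseteq\Sigma(x)$, it suffices to show that each extreme ray $\mathbb R_+a$ of $\widetilde N$ contains the nonzero restriction of an element of $\Sigma(x)$.

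We construct a flag $\sigma$ with $\widetilde N\cap\sigma^\perp=\mathbb R_+a$, starting from the empty flag. Suppose that $\Phi=\widetilde N\cap\sigma^\perp$ contains $a$ and has dimension at least two. Since $a$ spans an extreme ray of $\Phi$, it lies on the relative boundary of $\Phi$. Hence there is $d\in E$ that is nonpositive on $\Phi$, vanishes at $a$, and does not vanish on all of $\Phi$. By (3.1) in $E$ and the bipolar theorem, $d\in T_S^\sigma(x)$. Replacing $\sigma$ by $(\sigma,d)$ keeps $a$ in $\Phi$ and lowers $\dim\Phi$. After at most $m-1$ steps, $\Phi=\mathbb R_+a$.

Now $T_S^\sigma(x)$ is a half-space of $E$, so the system passes $\sigma$. The set $N_S(x)\cap\sigma^\perp$ is not contained in the weak* closed subspace $E^\perp$. By Lemma 3.1, some $v\in\Sigma(x)\cap\sigma^\perp$ lies outside $E^\perp$. Then $v|_E$ is a nonzero element of $\Phi=\mathbb R_+a$, as required. □

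The condition on $E^\perp$ can be removed or put in primal form in the two cases of main interest.

**LEMMA 3.2.** *Suppose that one of the sets of the system is finite dimensional, and let $x\in S$ and $d\in\operatorname{ri}T_S(x)$. Then $T_S^{(d)}(x)=E$. If the system passes $(d)$, then $E^\perp\subseteq\Sigma(x)$.*

*Proof.* The first assertion holds because $T_S(x)$ spans $E$. Let $C$ be the finite dimensional set and $F=\operatorname{span}(C-C)$. By Lemma 3.1, the convex cone $\Sigma(x)\cap d^\perp$ is weak* dense in $E^\perp$, and it contains $F^\perp$. Its image in the finite dimensional space $E^\perp/F^\perp$ is a dense convex cone, hence the whole space. □

Theorem 3.1 and Lemmas 3.2 and 2.2(ii) give the following.

**COROLLARY 3.1.** *Let $x\in S$.*

(i) *Suppose that one of the sets is finite dimensional. The system has the strong CHIP at $x$ if and only if it passes every flag of $S$ at $x$.*

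(ii) *Suppose that $S$ is finite dimensional and $I$ is countable. The system has the strong CHIP at $x$ if and only if it passes every flag of $S$ at $x$ and $d_{\operatorname{aff}S}\le\rho_k$ for some $k$.*

A closed convex cone $K\subseteq\mathbb R^n$ is *facially dual complete* if $K^\ominus+F^\perp$ is closed for every face $F$. This says that $\{K,\operatorname{span}F\}$ has the strong CHIP at $0$. We thus obtain an exact form of the conditions in [19], whose necessary condition corresponds to flags of length one.

**COROLLARY 3.2.** *A closed convex cone $K\subseteq\mathbb R^n$ is facially dual complete if and only if $T_K^\sigma(0)\cap\operatorname{span}F=T_F^\sigma(0)$ for every face $F$ and every flag $\sigma$ of $F$ at $0$.*

*Remark* 3.1. Corollary 3.1(i) applies to the restricted range problem that motivated [13]. There $X$ is the space of continuous complex-valued functions on a compact set $Q$, the base-set is a finite dimensional subspace $\mathcal P$, and $C_t=\{u:u(t)\in\Omega_t\}$ with $\Omega_t\subseteq\mathbb C$ closed and convex. Evaluation at $t$ is an open linear surjection. Hence the strong CHIP holds at $p\in S$ exactly when, for every flag $\sigma=(q_1,\dots,q_k)$ of $S$ at $p$,

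$$T_S^\sigma(p)=\bigl\{q\in\mathcal P:q(t)\in T_{\Omega_t}^{(q_1(t),\dots,q_k(t))}(p(t))\text{ for all }t\in Q\bigr\}.$$

The sets $\Omega_t$ need not have interior points or depend continuously on $t$.

The bound $m-1$ in Theorem 3.1(iii) is optimal, even for two cones.

*Example* 3.1. Let $m\ge2$ and $r=m-1$. Write $t^-=\max\{-t,0\}$, and define

$$g_1(y)=y_1,\qquad g_{k+1}(y)=y_{k+1}-\bigl(g_k(y)^-\bigr)^2.$$

Each $g_k$ is concave, vanishes at $0$, and is differentiable there with gradient $e_k$. Let $B_0=\{0\}$ and $B_k=\{y\in[-1,1]^k:g_k(y)\ge0\}$, regarded as subsets of $\mathbb R^r$. The only hyperplane of $\mathbb R^k$ that supports $B_k$ at $0$ is $\{y_k=0\}$, and it meets $B_k$ in $B_{k-1}$. Hence the closed pointed cones $F_k=\operatorname{cone}(\{1\}\times B_k)\subseteq\mathbb R^m$ have the following property: for $k\ge1$, the only proper exposed face of $F_k$ containing the ray $F_0$ is $F_{k-1}$.

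Apply Lemma 2.4 with $X=\mathbb R^{m+1}$, $E=\mathbb R^m$, and

$$\mathcal F=\{\|y\|\,\langle(1,y),\cdot\rangle:y\in B_r\}.$$

We obtain a pair of closed convex cones $\{G,E\}$ with $m$-dimensional intersection $S=F_r^\ominus\subseteq E$. Here $\Gamma(0)=(F_r\setminus F_0)\cup\{0\}$, so the strong CHIP fails at $0$, although $E^\perp\subseteq\Sigma(0)$.

Let $\sigma$ be a flag of $S$ at $0$ of length at most $m-2$. The face $F_r\cap\sigma^\perp$ either meets $F_0$ only in $0$ or equals $F_k$ for some $k\ge1$. In both cases $\Gamma(0)\cap\sigma^\perp$ is dense in it. By Lemma 3.1, the pair passes $\sigma$.

For $m=3$ this is a pair of cones in $\mathbb R^4$ with the CHIP at every point but without the strong CHIP, a phenomenon first found in [3]. □

*Remark* 3.2. Theorem 3.1 fails for infinite dimensional $S$. In $\ell^2$ take $C_j=\{y:y_j\le0\}$ and $x=0$. Then $E^\perp=\{0\}$. Each cone $N_S(0)\cap\sigma^\perp$ consists of the nonnegative sequences supported in some set of indices, so every flag is passed. But $\Sigma(0)$ contains only finitely supported sequences.

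## 4. Complexity of the strong CHIP.

In this section $X$ is a separable Banach space with a countable dense subset $D$, and $I$ is countable with at least two elements. Let $\mathcal C(X)$ be the set of nonempty closed convex subsets of $X$, with the $\sigma$-algebra generated by the functions $A\mapsto d_A(y)$, $y\in X$. It is a Borel subset of the Effros space of $X$, so $\mathcal C(X)^I$ is a standard Borel space [11, section 12.C]. Let $\mathfrak S\subseteq\mathcal C(X)^I$ be the set of systems with the strong CHIP.

We use the following facts from [11, sections 13, 14, 26, 27, and 32]. A subset of a standard Borel space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. It is *complete coanalytic* if it is coanalytic and every coanalytic set is its preimage under a Borel map. Such a set is not analytic, and in particular not Borel. An uncountable Borel subset of a Polish space contains a homeomorphic copy of the Cantor space $2^{\mathbb N}$.

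A *tree* is a nonempty set $\mathcal T$ of finite sequences of nonnegative integers that contains the initial segments of its elements. The set $[\mathcal T]$ of *branches* consists of the infinite sequences all of whose finite initial segments lie in $\mathcal T$. The tree is *well founded* if $[\mathcal T]=\emptyset$. The well-founded trees form a complete coanalytic subset of the space of trees. Hence a coanalytic set is complete if some Borel map sends the well-founded trees into it and all other trees outside it.

For a finite or infinite sequence $u=(u_1,u_2,\dots)$, let $c(u)\in2^{\mathbb N}$ be the word $0^{u_1}10^{u_2}1\cdots$, followed by zeros if $u$ is finite. The map $c$ is a bijection onto $2^{\mathbb N}$, and for every tree

$$\overline{c(\mathcal T)}=c(\mathcal T)\cup c([\mathcal T]).\tag{4.1}$$

Indeed, if $s$ is a finite initial segment of $u$, then all points close to $c(u)$ are codes of extensions of $s$. So $c(u)\in\overline{c(\mathcal T)}$ forces $s\in\mathcal T$. Conversely, the codes of the initial segments of a branch converge to its code.

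We begin with the upper bound. It does not follow directly from the definition, which involves $S$: without compactness there is no evident Borel formula for $S$ in terms of the sets $C_j$. We show that the strong CHIP supplies one. Define

$$\varphi(y)=\sup_k\ \inf_{z\in X}\bigl(\|y-z\|+\rho_k(z)\bigr).$$

The infimum may be taken over $D$, so $\varphi(y)$ is a Borel function of the system. Either $\varphi\equiv+\infty$, or $\varphi$ is finite and 1-Lipschitz. Moreover, $d_{C_j}\le\varphi\le d_S$ for all $j$, so the zero set of $\varphi$ is $S$.

**LEMMA 4.1.** *The set $\mathfrak W$ of systems with $S\neq\emptyset$ and $\varphi=d_S$ is Borel, and it contains $\mathfrak S$.*

*Proof.* We claim that a system belongs to $\mathfrak W$ if and only if $\varphi(0)<+\infty$ and the following Borel condition holds:

$$\text{for all }y\in D\text{ and rational }\varepsilon>0\text{ there is }z\in D\text{ with }\varphi(z)<\varepsilon\text{ and }\|y-z\|<\varphi(y)+\varepsilon.\tag{4.2}$$

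Necessity is clear. For sufficiency, start from $z_0=y\in D$ and choose $z_k\in D$ with

$$\varphi(z_k)<2^{-k}\varepsilon,\qquad\|z_k-z_{k-1}\|<\varphi(z_{k-1})+2^{-k}\varepsilon.$$

The sequence converges to a zero of $\varphi$ within distance $\varphi(y)+2\varepsilon$ of $y$. Hence $S\ne\emptyset$ and $d_S\le\varphi$ on $D$, and therefore on $X$.

Now assume the strong CHIP, and let $y\notin S$ and $0<\varepsilon<1$. By Ekeland's principle [9], some $x\in S$ minimizes $z\mapsto\|y-z\|+\varepsilon\|z-x\|$ over $S$. The sum rule gives $u\in X^*$ and $v\in N_S(x)$ with

$$\|u\|=1,\qquad\langle u,y-x\rangle=\|y-x\|,\qquad\|v-u\|\le\varepsilon.$$

Since $v\in\Sigma(x)$, Lemma 2.2(i) provides $k$ such that, for all $z\in X$,

$$(1-\varepsilon)d_S(y)\le\langle v,y-z\rangle+\langle v,z-x\rangle\le(1+\varepsilon)\bigl(\|y-z\|+\rho_k(z)\bigr).$$

Letting $\varepsilon\to0$ gives $d_S(y)\le\varphi(y)$. □

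**THEOREM 4.1.** *The set $\mathfrak S$ is coanalytic.*

*Proof.* Give $\mathbf B^*$ its weak* topology, which is compact and metrizable. For $x\in S$ we have $N_S(x)\cap\mathbf B^*=\partial d_S(x)$. By Lemmas 4.1 and 2.2(i), a system lies in $\mathfrak S$ if and only if it lies in $\mathfrak W$ and, for all $(x,v)\in X\times\mathbf B^*$,

$$\bigl[\varphi(x)=0\text{ and }\langle v,y-x\rangle\le\varphi(y)\text{ for all }y\in D\bigr]\ \Longrightarrow\ \bigl[\exists k\ \ \langle v,y-x\rangle\le\rho_k(y)\text{ for all }y\in D\bigr].$$

This implication defines a Borel subset of $\mathfrak W\times X\times\mathbf B^*$. □

We next prescribe the intersection. Let $S$ be a nonempty finite dimensional closed convex set, and fix $s_0\in\operatorname{ri}S$. Let $\mathcal A$ be the compact convex set of affine functions $\ell$ on $\operatorname{aff}S$ with $\ell\le0$ on $S$ and $\ell(s_0)=-1$.

**DEFINITION 4.1.** *An extreme support of $S$ is an extreme point of $\mathcal A$ that vanishes at some point of $S$. The set of extreme supports is denoted by $\mathcal E(S)$.*

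For $x\in S$, the set $\mathcal A_x=\{\ell\in\mathcal A:\ell(x)=0\}$ is a face of $\mathcal A$, possibly empty. If it is nonempty, the map $\ell\mapsto\nabla\ell$ identifies it with a compact base of the normal cone $\widetilde N(x)\subseteq E^*$ of $S$ at $x$ within $\operatorname{aff}S$. Thus the gradients of the extreme supports vanishing at $x$ span precisely the extreme rays of $\widetilde N(x)$, and

$$\widetilde N(x)=\operatorname{cone}\{\nabla\ell:\ell\in\mathcal E(S),\ \ell(x)=0\}.\tag{4.3}$$

Every point of $(\operatorname{aff}S)\setminus S$ is cut off by a normal at some point of $S$. Hence

$$S=\{y\in\operatorname{aff}S:\ell(y)\le0\text{ for all }\ell\in\mathcal E(S)\}.\tag{4.4}$$

The set $\mathcal E(S)$ is Borel. Indeed, the extreme points of $\mathcal A$ form a $G_\delta$ set, and the functions in $\mathcal A$ that vanish somewhere on $S$ form an $F_\sigma$ set.

**THEOREM 4.2.** *Let $S\subseteq X$ be a nonempty finite dimensional closed convex set with $\dim S<\dim X$. Let $\mathfrak S(S)$ be the set of systems that have intersection $S$ and the strong CHIP.*

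(i) *If $\mathcal E(S)$ is countable, then $\mathfrak S(S)$ is Borel.*

(ii) *If $\mathcal E(S)$ is uncountable, then $\mathfrak S(S)$ is complete coanalytic.*

*Proof.* (i) For each $\ell\in\mathcal E(S)$, fix a zero $x_\ell\in S$ of $\ell$ and an extension $v_\ell\in X^*$ of $\nabla\ell$. Consider the following conditions on a system:

1. $S\subseteq C_j$ for all $j$;
2. $d_{\operatorname{aff}S}\le\rho_k$ for some $k$;
3. $v_\ell\in\Sigma(x_\ell)$ for all $\ell\in\mathcal E(S)$.

By Lemma 2.2 and the countability of $\mathcal E(S)$, they define a Borel set, and this set contains $\mathfrak S(S)$.

Conversely, suppose that the three conditions hold. By the second, $\bigcap_jC_j\subseteq\operatorname{aff}S$. By the third, every extreme support is nonpositive on $\bigcap_jC_j$. Hence $\bigcap_jC_j=S$ by (4.4) and the first condition. Let $x\in S$. Lemma 2.2(ii) gives $E^\perp\subseteq\Sigma(x)$, and Lemma 2.1 gives $v_\ell\in\Sigma(x)$ whenever $\ell(x)=0$. By (4.3), $\Sigma(x)=N_S(x)$.

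(ii) By Lemma 4.1, $\mathfrak S(S)$ consists of the systems in $\mathfrak S$ for which $\varphi$ agrees on $D$ with the given function $d_S$. It is therefore coanalytic.

After a translation, $\operatorname{aff}S=E$. Identify $2^{\mathbb N}$ with a compact subset of $\mathcal E(S)$, and let $\mathcal A'$ be the closure of $\mathcal E(S)$ in $\mathcal A$. Enumerate all finite sequences as $s_1,s_2,\dots$. For a tree $\mathcal T$ and $\ell\in\mathcal A'$, let $\delta_{\mathcal T}(\ell)$ be the distance from $\ell$ to $c(\mathcal T)$ in a fixed norm on the affine functions on $E$. Put

$$\mathcal F_{\mathcal T}=\{\delta_{\mathcal T}(\ell)\,\ell:\ell\in\mathcal A'\}\cup\{2^{-k}c(s_k):k\ge1\}\cup\{0\}.$$

This set is compact. By (4.1), the elements of $\mathcal A'$ that have a positive multiple in $\mathcal F_{\mathcal T}$ are exactly those outside $c([\mathcal T])$. They are dense in $\mathcal A'$, because the code of a branch is a limit of codes of finite sequences. By (4.4), the inequalities $f\le0$ with $f\in\mathcal F_{\mathcal T}$ therefore define $S$.

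Apply Lemma 2.4 with $P$ and $\tau$ independent of $\mathcal T$. It yields a set $G_{\mathcal T}$ with $G_{\mathcal T}\cap E=S$ and

$$\Gamma(x)=\operatorname{cone}\{\nabla\ell:\ell\in\mathcal A'\setminus c([\mathcal T]),\ \ell(x)=0\}.$$

If $\mathcal T$ is well founded, then $\Gamma(x)=\widetilde N(x)$ for all $x\in S$ by (4.3). So $\{G_{\mathcal T},E\}$ has the strong CHIP.

If $\mathcal T$ has a branch $\beta$, then $\ell=c(\beta)$ is an extreme support; let $x\in S$ be one of its zeros. Suppose that $\nabla\ell=\sum\lambda_j\nabla\ell_j$ with $\lambda_j>0$ and $\ell_j\in\mathcal A_x$. Then $\ell=\sum\lambda_j\ell_j$, and evaluation at $s_0$ gives $\sum\lambda_j=1$. By extremality, every $\ell_j$ equals $\ell$. Hence $\nabla\ell\notin\Gamma(x)$, and the strong CHIP fails at $x$.

It remains to check that $\mathcal T\mapsto G_{\mathcal T}$ is Borel. Let

$$h_{\mathcal T}(z)=\max_{f\in\mathcal F_{\mathcal T}}f(Pz)-\tau(z).$$

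This is a Borel function of $\mathcal T$, since $\delta_{\mathcal T}(\ell)$ is one and $\ell$ may be restricted to a countable dense subset of $\mathcal A'$. The set $G_{\mathcal T}$ is the closure of the nonempty open set $\{h_{\mathcal T}<0\}$. Consequently,

$$d_{G_{\mathcal T}}(y)=\inf\{\|y-z\|:z\in D,\ h_{\mathcal T}(z)<0\}$$

is Borel in $\mathcal T$. The system with $C_1=G_{\mathcal T}$ and $C_j=E$ for $j\ne1$ is the required reduction. □

**COROLLARY 4.1.** *If $\dim X\ge3$, then $\mathfrak S$ is complete coanalytic. If $\dim X\le2$ and $I$ is finite, then $\mathfrak S$ is Borel.*

*Proof.* For the first assertion, use Theorem 4.1 and the reduction above, with $S$ a two-dimensional disk.

For the second, consider a finite system in a finite dimensional space. If $S$ has an interior point, the strong CHIP holds [18, Corollary 23.8.1]. If $S\ne\emptyset$ and $d_S\le\rho_k$ for some $k$, it holds by Lemma 2.2(i).

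Conversely, suppose that the strong CHIP holds and $S$ is a polyhedron. Write $S$ as the solution set of finitely many inequalities $\langle v_r,y-x_r\rangle\le0$ with $x_r\in S$. By Lemma 2.2(i), all the left-hand sides are bounded by a single $\rho_k(y)$. Hoffman's error bound [10] then gives $d_S\le\rho_{k'}$ for some $k'$.

If $\dim X\le2$, every nonempty closed convex set has an interior point or is a polyhedron. Hence $\mathfrak S$ is the union of two Borel sets: the systems whose members contain a common ball, and the systems in $\mathfrak W$ with $\varphi\le\rho_k$ for some $k$. □

**COROLLARY 4.2.** *The pairs of closed convex cones in $\mathbb R^n$ whose sum is closed form a Borel set if $n\le3$ and a complete coanalytic set if $n\ge4$.*

*Proof.* The closed convex cones form a Borel subset of $\mathcal C(\mathbb R^n)$. Polarity is a Borel involution of this subset, because $d_{K^\ominus}^2=\|\cdot\|^2-d_K^2$ for the Euclidean norm. The sum $K_1+K_2$ is closed if and only if $\{K_1^\ominus,K_2^\ominus\}$ has the strong CHIP at $0$. By Lemma 2.1, this is equivalent to the strong CHIP at every point. In particular, the set in question is coanalytic.

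If $n\le3$, a closed convex cone has an interior point or is a polyhedron, so the proof of Corollary 4.1 applies. If $n\ge4$, use the reduction of Theorem 4.2 with $S$ a three-dimensional circular cone with vertex $0$. Its extreme supports are linear functions, so every $G_{\mathcal T}$ is a cone. □

*Remark* 4.1. The last proof shows that in dimension at least four, even the strong CHIP at one prescribed point is not an analytic property. We do not determine the complexity of $\mathfrak S(S)$ for infinite dimensional $S$.

## 5. Passage from finite subsystems.

We return to the implication (1.1). Let $\{C,C_i:i\in I\}$ be a system with intersection $S$, and put $S_J=C\cap\bigcap_{j\in J}C_j$ for $J\subseteq I$. When $S$ is finite dimensional, call a flag $\sigma$ of $S$ at $x$ *terminal* if $T_S^\sigma(x)$ is $E$ or a half-space of $E$. In the next theorem $X$ is any normed linear space and $I$ is any set.

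**THEOREM 5.1.** *Let $l=\dim C<+\infty$, $m=\dim S$, and $x\in S$. Suppose that $\{C,C_j:j\in J\}$ has the strong CHIP at $x$ for every finite $J\subseteq I$. The following statements are equivalent.*

(i) *$\{C,C_i:i\in I\}$ has the strong CHIP at $x$.*

(ii) *For every terminal flag $\sigma$ of $S$ at $x$, there is a finite $J\subseteq I$ with $T_S^\sigma(x)=T_{S_J}^\sigma(x)$.*

(iii) *Statement* (ii) *holds with $|J|\le2(l-m)+1$.*

*Proof.* A flag $\sigma$ of $S$ is a flag of $S_J$. By hypothesis and Lemma 3.1, for every finite $J$,

$$T_{S_J}^\sigma(x)=T_C^\sigma(x)\cap\bigcap_{j\in J}T_{C_j}^\sigma(x).\tag{5.1}$$

Thus (ii) implies that the whole system passes every terminal flag. Lemma 3.2 and Theorem 3.1(iii) then give (i). The implication (iii) $\Rightarrow$ (ii) is trivial.

Assume (i), and let $\sigma$ be terminal. The cone $N_S(x)\cap\sigma^\perp$ is either $E^\perp$ or $E^\perp+\mathbb R_+v$ for some $v\notin E^\perp$. By (3.2), it is generated by the union $U$ of the cones $N_C(x)\cap\sigma^\perp$ and $N_{C_i}(x)\cap\sigma^\perp$, $i\in I$. Its face $E^\perp$ is generated by $U\cap E^\perp$.

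Let $F=\operatorname{span}(C-C)$. The space $E^\perp/F^\perp$ has dimension $l-m$. A set that positively spans a space of dimension $q$ contains a positively spanning subset with at most $2q$ elements [7]. Choose accordingly at most $2(l-m)$ elements of $U\cap E^\perp$, and in the second case add one element of $U\setminus E^\perp$. Together with $F^\perp\subseteq N_C(x)\cap\sigma^\perp$, they generate $N_S(x)\cap\sigma^\perp$. Let $J$ contain one index for each chosen element that comes from a set $C_i$. Taking polars and using (5.1), we obtain (iii). □

*Remark* 5.1. The two planar counterexamples in [13] fail at different flags. In [13, Example 5.3], condition (ii) fails for the empty flag. In [13, Example 5.2] the CHIP holds at the origin, and (ii) fails for the flag consisting of $d=(0,-1)$. There $T_S^{(d)}(0)$ is a half-plane, while $T_{S_J}^{(d)}(0)=\mathbb R^2$ for every finite $J$.

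Our last theorem shows what happens when a hypothesis of Theorem LN is removed. As in the examples of [13], we take $I=\{0,1,\frac12,\frac13,\dots\}$ and $C=X$, and each $C_i$ is a closed half-space. Every finite subsystem then has the strong CHIP [13, Lemma 2.1].

**THEOREM 5.2.** *Consider the following three classes of such systems.*

(A) *$X$ is a given infinite dimensional separable Banach space, $i\mapsto C_i$ is Kuratowski continuous, and $\operatorname{int}S\ne\emptyset$.*

(B) *$X=\mathbb R^2$ and $\operatorname{int}S\ne\emptyset$.*

(C) *$X=\mathbb R^3$, $S\neq\emptyset$, and $i\mapsto C_i$ is Kuratowski continuous.*

*For each class there is a Borel map from the trees into the class such that the image of $\mathcal T$ has the strong CHIP if and only if $\mathcal T$ is well founded. Consequently, no analytic condition is equivalent to the strong CHIP on any of these classes.*

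*Proof.* In each construction below, every $C_i$ depends only on whether one particular sequence belongs to $\mathcal T$. The maps are therefore Borel. We also use the fact that half-spaces $\{f_k\le0\}$ converge to $\{f\le0\}$ in the sense of Kuratowski when $f_k\to f$ in norm and $\nabla f\ne0$.

*Class* (B). Identify $2^{\mathbb N}$ with a compact subset of the Euclidean unit circle, and enumerate the finite sequences as $s_1,s_2,\dots$. Let $a_k=c(s_k)$ if $s_k\in\mathcal T$, and $a_k=c(\emptyset)$ otherwise. Put

$$C_{1/k}=\{y:\langle a_k,y\rangle\le1\},\qquad C_0=\{y:\langle c(\emptyset),y\rangle\le1\}.$$

The intersection contains the unit disk, and the set of normal vectors is $c(\mathcal T)$. If $\mathcal T$ is well founded, this set is compact by (4.1), and Lemma 2.3 gives the strong CHIP.

If $\beta$ is a branch, let $a=c(\beta)$. Then $a\in S$, and $a\in N_S(a)$ because $a\in\overline{c(\mathcal T)}$. But $\langle a',a\rangle<1$ for every $a'\in c(\mathcal T)$, so $\Sigma(a)=\{0\}$.

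*Class* (C). With the same vectors $a_k$, define in $\mathbb R^2\times\mathbb R$

$$C_1=\{t\le0\},\qquad C_0=\{t\ge0\},\qquad C_{1/(k+1)}=\{(y,t):\langle a_k,y\rangle-1\le kt\}.$$

After division by $k$, the last inequalities converge to $t\ge0$, so the system is Kuratowski continuous. Its intersection is $S'\times\{0\}$, where $S'$ is the intersection of the planar system above. At $(y,0)$, both the normal cone and the sum of the normal cones are the products of their planar counterparts with $\mathbb R$. The two systems therefore have the strong CHIP for the same trees.

*Class* (A). Choose a biorthogonal system $(e_u,f_u)$ in $X\times X^*$, where $u$ ranges over the finite sequences and one further symbol $*$. Scale it so that $\sum_u\|e_u\|<+\infty$. Call two finite sequences *incomparable* if neither extends the other. List the following affine functions as $h_1,h_2,\dots$, in an order independent of $\mathcal T$:

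1. for each finite sequence $s$, the function $f_s-1$ if $s\in\mathcal T$, and the constant $-1$ otherwise;
2. for each incomparable pair $s,s'$ and each integer $q\ge1$, the function $f_s+f_{s'}-1-1/q$.

Choose $\delta_k>0$, independent of $\mathcal T$, such that $\delta_kh_k\to0$ in norm for every $\mathcal T$. Put

$$\ell_0=f_*-1,\qquad\ell_k=\ell_0+\delta_kh_k,\qquad C_0=\{\ell_0\le0\},\qquad C_{1/k}=\{\ell_k\le0\}.$$

These sets are half-spaces, and the system is Kuratowski continuous. The gradients are bounded and $\ell_k(0)\le-1$ for all $k$, so $0\in\operatorname{int}S$.

Suppose that $\mathcal T$ is well founded, and let $x\in S$. If $\ell_0(x)<0$, then only finitely many $\ell_k$ vanish at $x$, since $\ell_k(x)\to\ell_0(x)$. If $\ell_0(x)=0$, then $h_k(x)\le0$ for all $k$. Letting $q\to\infty$ gives

$$f_s(x)+f_{s'}(x)\le1\quad\text{for all incomparable }s,s'.$$

Hence no function of the second kind vanishes at $x$, and the sequences $s\in\mathcal T$ with $f_s(x)=1$ are pairwise comparable. As $\mathcal T$ has no branch, there are only finitely many of them. In both cases Lemma 2.3 gives the strong CHIP at $x$.

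Suppose now that $\mathcal T$ has a branch, with initial segments $b_0,b_1,\dots$. Let

$$x=e_*+\sum_{p\ge0}e_{b_p}.$$

Then $x\in S$. For each $p$, the function $\ell_{k(p)}$ with $h_{k(p)}=f_{b_p}-1$ vanishes at $x$. Therefore

$$v=\sum_{p\ge0}2^{-p}\,\nabla\ell_{k(p)}\in N_S(x).$$

We have $\langle v,e_{b_p}\rangle=2^{-p}\delta_{k(p)}\ne0$ for every $p$, whereas each element of $\Sigma(x)$ vanishes on all but finitely many $e_u$. So the strong CHIP fails at $x$.

Finally, an analytic condition equivalent to the strong CHIP on one of the classes would pull back to an analytic description of the well-founded trees. This is impossible. □
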